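# Noise, Curvature, Memory: A Trilemma for Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to a constant factor in the exponent, how many stochastic gradients an optimizer with subquadratic memory needs on an ill-conditioned quadratic. Let the dimension be $d$, the condition number $\kappa$, and the gradient noise Gaussian and proportional to the gradient norm. With $O(d^2\log d\kappa)$ bits of memory, $O(d\log\kappa)$ gradients suffice to halve the gradient norm. With $d^{2-\delta}$ bits, we prove that every randomized algorithm needs $\exp(\Omega(\sqrt{\log\kappa\log d}))$ gradients, for all $\kappa$ between a fixed power of $d$ and $\exp(d^{\delta/2})$. We then construct a quasi-Newton method that attains $\exp(O(\sqrt{\log\kappa\log d}))$ with only $O(d\log^2 d\kappa)$ bits. With exact gradients, the same method needs polynomially many queries. Thus any two of noise tolerance, nearly linear memory, and complexity polynomial in $d$ and $\log\kappa$ can be achieved together, but not all three.

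## 1 Introduction

Quasi-Newton methods learn curvature from gradient differences so that ill-conditioning does not govern their running time. In machine learning they face two further constraints: the gradients are noisy, and a dense matrix does not fit in memory. Many methods try to retain the benefit of curvature under both constraints. Examples are stochastic versions of L-BFGS (Byrd et al., 2016) and the diagonal method Apollo (Ma, 2020).

Ma (2020) identifies stochastic variance, nonconvexity and cost as the obstacles, and designs Apollo to address them simultaneously. Its convergence guarantees, however, are those of a first-order method. This leaves open whether *any* compact representation of curvature, learned from noisy gradients, can remove the effect of ill-conditioning.

In this work, we show that none can, even for strongly convex quadratics, and we determine how much of the effect remains. Put $\ell=\log(d\kappa)$. At a fixed relative noise level, and in the range of $\kappa$ given in the abstract, the number of gradients needed to halve the gradient norm is as follows.

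| Gradients | Memory in bits | Number of gradients |
|---|---|---|
| exact | $O(d\ell^2)$ | $d^{O(1)}$ |
| noisy | $O(d^2\ell)$ | $O(d\log\kappa)$ |
| noisy | anywhere from $Cd\ell^2$ to $d^{2-\delta}$ | $\exp\big(\Theta_\delta(\sqrt{\log\kappa\,\log d})\big)$ |

The last row is our main result. Its upper bound (§3) is $\kappa^{o(1)}$ when $\kappa$ is superpolynomial in $d$, compared with about $\sqrt\kappa$ for accelerated SGD. The method applies Apollo's rectified absolute value recursively, and it allows indefinite Hessians. The lower bound (§4) makes no assumption on what an algorithm stores or how it forms its steps. It also gives a sharp threshold: near $d^2$ bits, a polylogarithmic reduction in memory can raise the complexity from nearly linear to superpolynomial.

## 2 Backgrounds

In this section, we fix the model and state the three requirements that we compare. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants. Throughout, $d$ is sufficiently large and $2\le\kappa\le e^d$.

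### 2.1 Stochastic Optimization with Relative Noise

We consider the possibly nonconvex objective
$$f(\theta)=\tfrac12\theta^TH\theta-b^T\theta,\qquad \theta\in\mathbb R^d,\quad \|b\|=1, \tag{1}$$
where $H$ is symmetric with singular values in $[1/\kappa,1]$. A point is *successful* if $\|\nabla f(\theta)\|\le\frac12=\frac12\|\nabla f(0)\|$.

For $0\le\rho\le1$, a *$\rho$-oracle* answers each query $\theta$, using fresh randomness, with a vector $g$ such that
$$\mathbb E g=\nabla f(\theta),\qquad \mathbb E\|g-\nabla f(\theta)\|^2\le\rho^2\|\nabla f(\theta)\|^2 .$$
This is the strong growth condition (Schmidt and Le Roux, 2013). It is a favorable noise model, in which momentum retains its accelerated rate (Vaswani et al., 2019). Our lower bound uses the *Gaussian oracle*
$$g=\nabla f(\theta)+\rho\|\nabla f(\theta)\|\,\xi,\qquad \xi\sim N(0,I/d). \tag{2}$$

**Bounded Memory.** As in Woodworth and Srebro (2019), an $S$-bit algorithm keeps a state in $\{0,1\}^S$ between queries. Each query, and the final output, is a measurable function of the state, the time and a random seed. The next state may also depend on the oracle's answer. Neither the seed nor the computation between queries is charged. We write $T^*(S)$ for the least number of queries to (2) with which an $S$-bit algorithm returns a successful point with probability at least $2/3$ on every instance of (1).

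### 2.2 Three Requirements on Quasi-Newton Methods

**Noise Tolerance.** The method should work at a constant noise level $\rho>0$.

**Memory Efficiency.** The method should store nearly linearly many bits. Apollo stores $O(d)$ numbers, and L-BFGS with history $m$ stores $O(md)$. With $w$-bit numbers, our bound for $S\le d^{2-\delta}$ covers every history up to order $d^{1-\delta}/w$.

**Insensitivity to Conditioning.** The number of gradients should be polynomial in $d$ and $\log\kappa$, as it is when the Hessian can be measured and stored.

The conflict among these requirements is measured by
$$D=\min\left\{\sqrt{\frac{\log\kappa}{\log d}},\ \frac{\log\kappa}{\log(d/\rho)}\right\},$$
with $D=0$ for $\rho=0$. If $\rho\ge1/d$ and $\kappa\ge d^4$, then $d^D=\exp\sqrt{\log\kappa\log d}$.

## 3 Recursively Rectified Quasi-Newton

We first describe a multiplicative update of the preconditioner (§3.1). We then remove the need to store it (§3.2) and state the resulting guarantees (§3.3).

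### 3.1 A Multiplicative Update

Given a preconditioner $M$, the $j$-th column of $HM$ is the secant difference $\nabla f(Me_j)-\nabla f(0)$. As long as $\|HM\|=O(1)$, this column is observed with noise $O(\rho)$, however large $M$ is.

For an estimate $B$ of $HM$, Ma's rectified absolute value is $\max(|B|,\sigma)$, where $|B|=\sqrt{B^TB}$. We use a rational substitute for its inverse. For $\sigma=2^{-J}\le1$, let
$$R_\sigma(B)=\sum_{j=0}^J2^{-j}\,(B^TB+4^{-j}I)^{-1}.$$
The update $M\leftarrow MR_\sigma(B)$ improves conditioning by a factor of order $1/\sigma$ (proof in Appendix A.1).

**Lemma 1.** *Let $A$ be invertible, $\|A\|\le5.5$ and $\|B-A\|\le\sigma/2$. Then*
$$\|AR_\sigma(B)\|\le5,\qquad \|(AR_\sigma(B))^{-1}\|\le7+11\sigma\|A^{-1}\|.$$

### 3.2 Recomputing the Curvature

To save memory, we measure a column of $B$ again whenever it is needed. Repeated measurements differ because of noise, so we round them to a randomly shifted grid. With high probability they then all agree, and $B$ behaves like a fixed matrix in read-only memory.

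At level $p$, forming a query point already costs $d^{O(p)}$ gradients. We can therefore afford to repeat the query $d^{O(p)}$ times, which allows $\sigma_p$ to be about $d^{-p}$. As a result, $P$ levels cost $d^{O(P)}$ gradients but remove a condition number of $d^{\Omega(P^2)}$.

> **Algorithm 1.** Let $1/\kappa\le\rho\le1$, and let $P$ be the least positive integer with $\rho^Pd^{-P(P+1)/2}\le1/\kappa$. Let $w$ be the least power of two that is at least $100d^2(P+1)$.
>
> For $1\le p\le P+1$, let $\sigma_p$ and $\gamma_p$ be the largest powers of two with $\sigma_p\le2^{-7}\rho d^{-p}$ and $\gamma_p\le\sigma_p/(2d)$. Draw and store independent uniform shifts $s_p\in\{0,1/w,\dots,1-1/w\}$.
>
> **Implicit matrices.** With the shift and the floor applied entrywise, set
> $$M_0=I,\qquad B_p=\gamma_p\lfloor HM_{p-1}/\gamma_p+s_p\rfloor,\qquad M_p=M_{p-1}R_{\sigma_p}(B_p).$$
>
> **Column$(p,j)$.**
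> 1. Compute $m\approx M_{p-1}e_j$ by applying its factors in turn, calling Column$(p',\cdot)$ whenever a column of $B_{p'}$ is needed.
> 2. Estimate $\nabla f(m)-\nabla f(0)$ by repeated queries.
> 3. Shift and round the estimate as in the definition of $B_p$.
>
> **Output.** Estimate $\hat b\approx-\nabla f(0)$ and return $\theta\approx M_PB_{P+1}^{-1}\hat b$.

### 3.3 Convergence Analysis

**Theorem 2** (Upper bounds). *A successful point for (1) can be found with probability at least $2/3$*

*(a) with $O(d^2\ell)$ bits and $O(d\log\kappa)$ queries to the Gaussian oracle;*

*(b) with $O(d\ell^2)$ bits and $d^{O(1+D)}$ queries to any $\rho$-oracle.*

Part (a) stores the preconditioner, and part (b) uses Algorithm 1 (proofs in Appendices A.2 and A.3). For $\rho=0$, part (b) gives the first row of the table in §1.

## 4 The Lower Bound

The next theorem shows that both the number of levels and the multiplicative cost per level are necessary (proof in Appendix B).

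**Theorem 3** (Lower bound). *There is an absolute constant $C_0$ with the following property. Let $0<\rho\le1$, and let $q\ge2$ and $P\ge1$ be integers such that*
$$C_0\,q^3P^2(S+d)\le d^2,\qquad \log\kappa\ge20\big(P^2\log q+P\log(d/\rho)\big). \tag{3}$$
*Then $T^*(S)\ge q^P/2-1$. This holds even if $H$ is positive definite and both its spectrum and $b$ are known.*

Together with Theorem 2, it determines the complexity for subquadratic memory.

**Corollary 4.** *Fix $0<\delta<1$ and let $d$ be large in terms of $\delta$. Suppose that $\log\kappa\le d^{\delta/2}$, $D\ge40$ and $S\le d^{2-\delta}$. Then $T^*(S)\ge d^{\,c\delta D}$. If also $S\ge Cd\ell^2$, then $T^*(S)\le d^{\,CD}$.*

*Proof.* Take $q=\lfloor d^{\delta/8}\rfloor$ and $P=\lfloor D/40\rfloor$. Since $P^2\le d^{\delta/2}$, the left side of the first condition in (3) is $O(d^{2-\delta/8})$. The second condition follows from the definition of $D$. The upper bound is Theorem 2(b). ∎

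**Corollary 5.** *Let $\rho\ge1/d$.*

*(a) For fixed $a\ge1$ and $0<\delta<1$, there is a condition number $\kappa=d^{O(a^2/\delta)}$ at which $T^*(d^{2-\delta})\ge d^a$ for all large $d$.*

*(b) If $\log\kappa=\log^4d$, then $Cd^2\log^4d$ bits allow $O(d\log^4d)$ queries, whereas $cd^2/\log^4d$ bits require $d^{\Omega(\log d)}$ queries.*

*Proof.* For (a), take $q=\lfloor d^{\delta/8}\rfloor$ and $P=\lceil18a/\delta\rceil$ in Theorem 3. For (b), take $q=2$ and $P=\lfloor(\log^2d)/10\rfloor$, and use Theorem 2(a). ∎

**Idea of the Proof.** The hard Hessian has $P$ widely separated bands of eigenvalues and a random eigenbasis. Noise hides a band unless the query is almost orthogonal to all the bands above it. We prove that producing $k$ independent queries that see band $p+1$ requires $qk$ independent queries that see band $p$. For large $k$, this statement fails with probability much smaller than $2^{-S}$. It therefore holds for every memory state and in every time window. The $qk$ queries split into $q$ windows with $k$ queries each, and the argument repeats inside each window.

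## 5 Related Work

**Memory Lower Bounds.** Woodworth and Srebro (2019) asked for memory–query tradeoffs in convex optimization. Superlinear lower bounds for Lipschitz convex functions were proved by Marsden et al. (2022), and improved by Blanchard et al. (2023), Chen and Peng (2023) and Menart et al. (2026). These bounds stay below $d^2$ queries and use nonquadratic objectives. The closest work is that of Blanchard (2024) on feasibility problems, continued by Yu and Blanchard (2026). The idea of multiplying costs across nested time windows comes from Blanchard (2024), where a specially designed separation oracle enforces the nesting. Here it is enforced by isotropic noise on one fixed quadratic. The union bound over memory states goes back to Borodin and Cook (1982).

Sharan et al. (2019) conjectured that subquadratic memory forces a polynomial dependence on $\kappa$ in streaming regression. Their samples are not chosen by the algorithm, and we do not settle their conjecture. For chosen stochastic gradients, Corollary 4 shows that the dependence lies strictly between polylogarithmic and polynomial.

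**Matrix–Vector Complexity.** Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) prove lower bounds for linear systems with exact products and unrestricted memory. Such bounds cannot exceed $d$. Our use of rotation invariance is related to the reduction to Krylov methods of Chewi et al. (2023). Polynomials that must be small on neighborhoods of the eigenvalues also govern finite-precision Lanczos iterations (Greenbaum, 1989; Musco et al., 2018).

**Low-Precision and Small-Space Linear Algebra.** Building an accurate inverse as a product of inaccurate ones is the idea of Rump (2009). Random shifting and rounding to make recomputation consistent is due to Saks and Zhou (1999). Integer linear systems are known to be solvable in nearly linear space (Liu et al., 2025). We include a slower elementary solver, based on traces of powers as in Csanky (1976).

## 6 Conclusion and Extensions

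With relative gradient noise and memory between nearly linear and subquadratic, very ill-conditioned quadratics cost $\exp(\Theta(\sqrt{\log\kappa\log d}))$ gradients. The results are asymptotic. The constants in the two exponents do not match, Corollary 4 requires $\kappa$ to be a large power of $d$, and Algorithm 1 is not intended for practical use.

**Hessian–Vector Products.** Methods such as AdaHessian (Yao et al., 2020) also use Hessian–vector products. Theorem 3 remains true if the algorithm may request $Hv+\rho\|Hv\|\xi$. In the proof of Proposition 9, such a query is treated as unsuccessful and is simulated with mean $\hat h$ in place of $\hat h-b$.

**Other Oracles.** The lower bound uses independent noise at each query and the absence of exact function values. It does not cover evaluating one sample at several points.

**Dependence on Memory.** For large $\kappa$, the exponent in Theorem 3 is roughly $\sqrt{\log\kappa\,\log(d^2/S)}$. We do not know whether this finer dependence on $S$ is attainable.

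## Appendix A. Convergence Analysis

### A.1 Proof of Lemma 1

Write $R=R_\sigma(B)$. On a right singular vector of $B$ with singular value $s\le6$, the matrix $R$ has eigenvalue
$$r(s)=\sum_{j=0}^J\frac{1}{s^22^j+2^{-j}}.$$
We have $r(s)\le2/\sigma$ and $s\,r(s)\le\sum_j\min\{s2^j,(s2^j)^{-1}\}\le4$. Hence
$$\|AR\|\le\|BR\|+\tfrac\sigma2\|R\|\le5.$$

For a lower bound on $r(s)$, keep a single term. Take $j=J$ if $s\le\sigma$, take $2^{-j}\in[s,2s)$ if $\sigma<s\le1$, and take $j=0$ if $s>1$. In each case $1/r(s)\le7\max(s,\sigma)$. Therefore
$$\|R^{-1}x\|\le7(\|Bx\|+\sigma\|x\|)\le7\|Ax\|+11\sigma\|x\|.$$
Substituting $x=A^{-1}y$ gives the second claim. ∎

Both parts of Theorem 2 end with the same step. Suppose that
$$\|(HM)^{-1}\|\le12,\qquad\|B-HM\|\le2^{-8},\qquad\|\hat b-b\|\le0.1 . \tag{4}$$
Then $\|B^{-1}\|\le13$, and $\theta=MB^{-1}\hat b$ satisfies $\|H\theta-b\|\le2^{-8}\cdot13\cdot1.1+0.1<0.2$. Every point within $0.3$ of $\theta$ is therefore successful.

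### A.2 Proof of Theorem 2(a)

Start from $M=I$ and use $\sigma=2^{-7}$. Estimate each column of $HM$ by averaging $s$ fresh queries at $Me_j$ and $s$ fresh queries at $0$.

If $\|HM\|\le5.5$, the error is a matrix of independent $N(0,1/d)$ entries times a diagonal matrix of norm at most $\sqrt{50/s}$. Its norm is at most $4\sqrt{50/s}$, except with probability $e^{-2d}$. A constant $s$ thus gives $\|B-HM\|\le\sigma/2$, with room to round the answers to $O(\log d)$ bits per coordinate.

Replace $M$ by $MR_\sigma(B)$, rounded to multiples of $(d\kappa)^{-3}$. Write $\chi=\|(HM)^{-1}\|$. By Lemma 1 and induction, the bound $\|HM\|\le5.5$ persists, rounding increases $\chi$ by a factor of at most $1.01$, and the new value of $\chi$ is at most $7.1+\chi/10$.

After $O(\log\kappa)$ updates we have $\chi\le12$. One more estimate of $HM$ and an estimate of $b$ give (4) with probability at least $2/3$ overall. Since $\|M\|\le5.5\kappa$, every stored entry has $O(\ell)$ bits. ∎

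### A.3 Proof of Theorem 2(b)

**Lemma 6.** *Let $L\ge\log_2d$. Consider a nonsingular $d\times d$ integer system whose coefficients and solution are bounded by $2^L$. Its solution can be computed to $L$ fractional bits using $O(dL)$ bits of memory and $(dL)^{O(1)}$ reads of matrix columns.*

*Proof.* By Cramer's rule, applied to one coordinate at a time, it suffices to compute determinants of integer matrices $A$. These have absolute value at most $2^{2dL}$.

Modulo a prime larger than $d$, compute $\operatorname{tr}A^i$ for $1\le i\le d$ by repeatedly multiplying each basis vector by $A$. This takes $d^3$ column reads and stores $O(d)$ residues. Newton's identities then give $\det A$ modulo the prime.

Use successive primes, combining the results by Chinese remaindering, until their product exceeds $2^{2dL+1}$. This requires $O(dL)$ primes of $O(\log dL)$ bits each. The accumulated residue has $O(dL)$ bits. ∎

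We now analyze Algorithm 1. If $\rho<1/\kappa$, we replace $\rho$ by $1/\kappa$, after which $D\le1$. The definition of $P$ gives $P\le1+2D$. Its minimality gives $\prod_{p<P}(d^p/\rho)<\kappa$, and hence
$$\prod_{p\le P+1}\frac2{\sigma_p}\le e^{O(\ell)},\qquad d^{P+1}\le e^{O(\ell)}. \tag{5}$$

**The implicit matrices.** By construction, $\|B_p-HM_{p-1}\|\le d\gamma_p\le\sigma_p/2$. Lemma 1 gives $\|HM_p\|\le5$ and
$$\|(HM_P)^{-1}\|\le\frac7{1-11/128}+\kappa\prod_{p\le P}11\sigma_p\le12.$$
Thus $M_P$ and $B_{P+1}$ satisfy (4).

**Consistency.** The matrix $M_{p-1}$ is independent of $s_p$. Each entry of $HM_{p-1}/\gamma_p+s_p$ is therefore within $1/w$ of an integer with probability at most $3/w$. With probability at least $0.97$, this happens for no entry at any level. On that event, every estimate of a column of $HM_{p-1}$ with entrywise error at most $\gamma_p/w$ rounds to the exact column of $B_p$.

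**One call to Column.** Put $\alpha_p=\gamma_p/(4w)$. Applying $R_{\sigma_{p'}}(B_{p'})$ to a vector requires $O(\ell)$ linear solves. After scaling by a power of two, their coefficients are integers of $O(\ell)$ bits. A column of $B_{p'}^TB_{p'}$ is obtained from $d+1$ columns of $B_{p'}$. By Lemma 6, one application takes $d^{O(1)}$ calls to Column$(p',\cdot)$ and $O(d\ell)$ bits.

By (5), keeping $O(\ell)$ fractional bits in the intermediate vectors ensures $\|m-M_{p-1}e_j\|\le\alpha_p$. Precision requirements do not accumulate through the recursion, because the recursive calls return exact columns.

The gradients at $m$ and at $0$ have norm at most $7$. A mean of $\lceil200\rho^2/\alpha_p^2\rceil\le d^{2p+O(1)}$ answers thus estimates a given coordinate within $\alpha_p$ with probability at least $3/4$. Coordinatewise medians of $O(\ell)$ such means fail with probability $e^{-C\ell}$, for any desired constant $C$. Allowing a further $\alpha_p$ for rounding the answers, the total error is at most $4\alpha_p=\gamma_p/w$. The vector $\hat b$ and the output are computed in the same way.

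**Total cost.** The recursion has depth at most $P+1$ and branching $d^{O(1)}$. The total number of queries is therefore $d^{O(P+1)}=d^{O(1+D)}$. By (5) this is at most $e^{O(\ell)}$. A union bound and Chebyshev's inequality show that, with probability at least $0.9$, all estimates succeed and no answer exceeds $e^{O(\ell)}$ in norm. We halt if any resource bound is exceeded.

Each of the $O(\ell)$ recursion frames uses $O(d\ell)$ bits. Only one median computation is active at a time, and it uses $O(d\ell^2)$ bits. ∎

## Appendix B. Proof of the Lower Bound

For a matrix $Y$ with $r$ columns, write $\operatorname{vol}(Y)=\det(Y^TY)^{1/2}$. This is the product of the distances of the columns from the spans of their predecessors. It is at most the product of the column norms, and $\operatorname{vol}(AY)\le\|A\|^r\operatorname{vol}(Y)$.

### B.1 A Gaussian Volume Estimate

**Lemma 7.** *Let $n=4h$ with $h$ an integer, and let $m\le h$. Let $G$ be an $n\times m$ matrix of independent $N(0,1/n)$ entries. For $k\ge1$, with probability at least $1-me^{-kn/2}$, every $m\times r$ matrix $Y$ with $1\le r\le m$ satisfies*
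$$\operatorname{vol}(Y)\le6^re^k\operatorname{vol}(GY).$$

*Proof.* Let $A=(G^TG)^{-1}$ have eigenvalues $\alpha_1\ge\dots\ge\alpha_m$. Since $\operatorname{vol}(Y)^2\le\alpha_1\cdots\alpha_r\operatorname{vol}(GY)^2$, it suffices to bound these products. Let $X$ be an independent standard Gaussian $m\times r$ matrix. We estimate $\mathbb E\det(X^TAX)^h$ in two ways.

In an eigenbasis of $A$, we have $\det(X^TAX)\ge\alpha_1\cdots\alpha_r\det(X')^2$, where $X'$ consists of the first $r$ rows of $X$. The variable $\det(X')^2$ is independent of $A$ and is a product of $r$ independent chi-square variables. Each has $h$-th moment at least $(2h-1)!!\ge(h/e)^h$.

On the other hand, by rotation invariance, $\det(X^TAX)$ is distributed as $\det(X^TX)$ times an independent principal $r\times r$ minor of $A$. By Gram–Schmidt, this is a product of independent variables
$$\prod_{i=1}^r\chi^2_{m-i+1}\cdot\prod_{i=1}^r\frac n{\chi^2_{n-m+i}}.$$
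For $j\le h$ we have $\mathbb E(\chi_j^2)^h=j(j+2)\cdots(j+2h-2)\le(3h)^h$. For $j\ge3h$ we have $\mathbb E(\chi_j^2)^{-h}=[(j-2)\cdots(j-2h)]^{-1}\le h^{-h}$. Hence $\mathbb E\det(X^TAX)^h\le(12h)^{hr}$.

Comparing the two estimates gives $\mathbb E(\alpha_1\cdots\alpha_r)^h\le(12e)^{hr}\le36^{hr}$. By Markov's inequality, $\alpha_1\cdots\alpha_r>36^re^{2k}$ has probability at most $e^{-kn/2}$. A union bound over $r$ finishes the proof. ∎

### B.2 A Direct Product Lemma

Let $\mathcal T(z)=T_q(1-2z)$, where $T_q$ is the Chebyshev polynomial. Then $\mathcal T(0)=1$, and the zeros of $\mathcal T$ satisfy
$$\lambda_j=\sin^2\frac{(2j-1)\pi}{4q}\in\Big[\frac1{4q^2},1\Big],\qquad|\mathcal T'(\lambda_j)|\ge2q\qquad(1\le j\le q). \tag{6}$$

**Lemma 8.** *Suppose that $4$ divides $n$, $16qk\le n$, $48q^2\le d$ and $0<\nu\le1$. Let $K_0$ be a fixed positive diagonal matrix of size $d'\le d$ that contains the blocks $\lambda_1I_n,\dots,\lambda_qI_n$. Let $K=OK_0O^T$ with $O$ Haar orthogonal, and let $Z$ be an independent $d'\times d'$ matrix of independent $N(0,1/n)$ entries.*

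*A randomized player with unlimited memory makes at most $t=2qk$ adaptive calls to $x\mapsto(I+\nu Z)Kx$. With probability at least $1-de^{-kn/2}$, all vectors $a_1,\dots,a_k$ in the span of its calls with $\|Ka_i\|\le1$ satisfy*
$$\operatorname{vol}(a_1,\dots,a_k)\le(d^6\nu^{-4})^k.$$

*Proof.* By skipping dependent calls and adding extra ones, we may assume that there are exactly $t$ linearly independent calls $x_1,\dots,x_t$.

**Step 1: removing the rotation.** The oracle is $OAO^T$, where $A=(I+\nu Z_0)K_0$ and $Z_0=O^TZO$ is Gaussian and independent of $O$. Put $y_i=O^Tx_i$.

We sample $O$ gradually. Before call $i$, it has been exposed on the span $\mathcal K$ of the earlier vectors $y_j$ and $Ay_j$. Given $A$ and the history, $O$ is uniform among the orthogonal maps that agree with this exposure. Thus $y_i$ is a known vector of $\mathcal K$ plus a multiple of a uniform unit vector of $\mathcal K^\perp$. We generate that unit vector by projecting and normalizing a fresh $\omega_i\sim N(0,I/n)$. We then generate $OAy_i$ with further independent randomness. In this realization,
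$$y_i\in\operatorname{span}(\omega_1,\dots,\omega_i,Ay_1,\dots,Ay_{i-1}),$$
and $y_i$ depends on $Z_0$ only through $Ay_1,\dots,Ay_{i-1}$.

By Gram–Schmidt, choose $v_i\in\operatorname{span}(y_1,\dots,y_i)$ so that the vectors $K_0v_i$ are orthonormal. Set $z_i=Z_0K_0v_i$. Given all the auxiliary randomness, $K_0v_i$ is determined by $z_1,\dots,z_{i-1}$. The $z_i$ are therefore independent $N(0,I/n)$ vectors, independent of the $\omega_i$. Hence
$$\Gamma=[z_1,\dots,z_t,\omega_1,\dots,\omega_t]$$
has independent $N(0,1/n)$ entries.

Let $\Gamma_j$ denote the $n$ rows of $\Gamma$ in the block of $\lambda_j$. We have $2t\le n/4$. By Lemma 7 and the standard tail bound for the norm of a Gaussian matrix, the following event fails with probability at most $(2qt+1)e^{-kn/2}\le de^{-kn/2}$: every $\Gamma_j$ satisfies the conclusion of Lemma 7, and $\|\Gamma\|\le d$. The rest of the proof is deterministic on this event.

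**Step 2: a polynomial representation.** Let $V=[v_1,\dots,v_t]$. Since $Av_i=K_0v_i+\nu z_i$, there are $t\times t$ matrices $N$ and $X$, with $N$ strictly upper triangular, such that
$$V=\Gamma\begin{bmatrix}\nu N\\X\end{bmatrix}+K_0VN.$$
Define the matrix polynomial
$$Y(z)=\begin{bmatrix}\nu N\\X\end{bmatrix}(I-zN)^{-1}.$$
Restricting the identity for $V$ to the rows of block $j$ gives
$$V_j=\Gamma_jY(\lambda_j). \tag{7}$$
Moreover, $N$ is the top half of $Y(0)/\nu$, and $\|K_0V\|=1$. Hence $V=\Gamma'Y(0)$ for a matrix with $\|\Gamma'\|\le d+1/\nu\le2d/\nu$.

Write $O^T[a_1,\dots,a_k]=VJ$. We may assume that this matrix has rank $k$. Let the rows of $Q$ be an orthonormal basis of the range of $Y(0)J$, and put $\varphi(z)=\det(QY(z)J)$. Then
$$\operatorname{vol}(a_1,\dots,a_k)\le(2d/\nu)^k|\varphi(0)|. \tag{8}$$

**Step 3: bounding $\varphi$ near the eigenvalues.** Fix $\lambda=\lambda_j$ and let $N_\lambda=N(I-\lambda N)^{-1}$. For complex $u$, we have $Y(\lambda+u)=Y(\lambda)(I-uN_\lambda)^{-1}$ and $\det(I-uN_\lambda)=1$. The Schur complement formula gives
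$$\varphi(\lambda+u)=\det\begin{bmatrix}I-uN_\lambda&N_\lambda J\\-uQY(\lambda)&QY(\lambda)J\end{bmatrix}. \tag{9}$$
Only the first $t$ columns involve $u$, so $\deg\varphi\le t$.

Since $N_\lambda$ is the top half of $Y(\lambda)/\nu$, we can write
$$\begin{bmatrix}N_\lambda\\QY(\lambda)\end{bmatrix}=\Psi Y(\lambda),\qquad\|\Psi\|\le2/\nu .$$
Expand (9) by linearity in its first $t$ columns. The terms are indexed by the set $E\subseteq\{1,\dots,t\}$ of columns that contribute a factor $u$. The other columns among the first $t$ are unit vectors. Let $I_E$ consist of the columns of $I_t$ indexed by $E$. By Lemma 7 and (7), the term for $E$ has modulus at most
$$|u|^{|E|}\operatorname{vol}\big(\Psi Y(\lambda)[I_E,J]\big)\le|u|^{|E|}e^k(12/\nu)^{|E|+k}\operatorname{vol}\big(V_j[I_E,J]\big).$$
Every column of $V_j$ and of $V_jJ$ has norm at most $1/\lambda_j\le4q^2$. Put $\beta=d/\nu\ge48q^2/\nu$. Summing over $E$ gives
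$$|\varphi(\lambda_j+u)|\le e^k\beta^k(1+\beta|u|)^t\le e^{k+1}\beta^k\qquad\text{for }|u|\le r:=\frac1{\beta t}. \tag{10}$$

**Step 4: extrapolating to zero.** Partial fractions and (6) give
$$\frac1{|\mathcal T(z)|}\le\sum_j\frac1{|\mathcal T'(\lambda_j)|\,|z-\lambda_j|}\le\frac1{2\min_j|z-\lambda_j|}.$$
The curve $|\mathcal T|=r$ therefore lies inside the discs of (10).

Because $\deg\varphi\le t$, the function $\varphi^q/\mathcal T^t$ is holomorphic on $\{|\mathcal T|>r\}\cup\{\infty\}$. This set contains $0$. By the maximum principle and $t/q=2k$,
$$|\varphi(0)|\le e^{k+1}\beta^kr^{-2k}\le(e^2\beta^3t^2)^k.$$
Combining this with (8) and $t\le d/8$ proves the lemma. ∎

### B.3 The Hard Instance

Set
$$n=4\Big\lfloor\frac d{8qP}\Big\rfloor,\qquad k_*=\Big\lceil\frac{8(S+d)}n\Big\rceil,\qquad\tau_p=\frac\rho{d^2q^p},\qquad\mu_1=1,\quad\mu_{p+1}=\mu_p\tau_{p+1}^{10}.$$
The first condition in (3) gives $q^3P^2\le d/C_0$ and $n\ge d/(4qP)\ge\sqrt{C_0d}/4$. For large $C_0$, it therefore implies
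$$16qk_*\le n,\qquad48q^2\le d,\qquad(dq^P)^3\le e^{n/16}. \tag{11}$$

For $p\le P$, band $p$ consists of the eigenvalues $\mu_p\lambda_1,\dots,\mu_p\lambda_q$, each with multiplicity $n$. Band $P+1$ consists of $\mu_{P+1}$ with the remaining multiplicity, which is at least $d/2$. Let $H$ have this spectrum and a Haar random eigenbasis, and let $b=e_1$. The smallest eigenvalue is $\mu_{P+1}$, and
$$\log\frac1{\mu_{P+1}}=10\sum_{p=2}^{P+1}\log\frac{d^2q^p}\rho\le20\big(P^2\log q+P\log(d/\rho)\big)\le\log\kappa .$$
So this is an instance of (1).

Let $F_p$ be the sum of the eigenspaces in bands $p,\dots,P+1$, and let $\Pi_p$ be the orthogonal projection onto $F_p$. Define
$$u_p(\theta)=\frac{\mu_p\Pi_p\theta}{\|H\theta\|},\qquad u_p(0)=0.$$

A list of points is **$(p,k)$-rich** if it has a subsequence of $k$ points in which each $u_p(\theta)$ lies at distance more than $\tau_p$ from the span of its predecessors.

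A list is **$(p,k)$-bad** if all of the following hold:

- it has at most $dq^p$ points;
- none of its points, except possibly the last, is successful;
- it is $(p+1,k)$-rich but not $(p,qk)$-rich.

**Proposition 9.** *Fix $1\le p\le P$ and $1\le k\le k_*$. Fix a deterministic rule that generates a list of prescribed length, each point being a function of the answers of (2) at the earlier points. The probability, over $H$ and the noise, that the list is $(p,k)$-bad is at most $e^{-kn/8}$.*

*Proof.* Write $\tau=\tau_p$ and $\nu=\tau/d$. Given $F_p$ and the restriction of $H$ to $F_p^\perp$, the operator $K=H|_{F_p}/\mu_p$ is distributed as in Lemma 8, and $\|K\|\le1$. Let $Z$ be the Gaussian matrix of that lemma, acting on $F_p$. By Markov's inequality for the squared Frobenius norm, $\|Z\|\le d$ with probability at least $1/2$.

**Step 1: a simulator.** The simulator knows $b$, $F_p$ and $H|_{F_p^\perp}$, and it can call $(I+\nu Z)K$. Let $\mathcal W$ be the span of its calls so far. On a query $\theta$, it sets $x=\mu_p\Pi_p\theta$, lets $x'$ be the projection of $x$ onto $\mathcal W$, and computes by linearity
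$$\hat h=H(I-\Pi_p)\theta+(I+\nu Z)Kx'.$$
If $s:=\|x-x'\|$ exceeds $2\tau\|\hat h\|$, it calls $x$ and recomputes $\hat h$ with $x'=x$. It then sets $\hat g=\hat h-b$ and answers with a sample from $N(\hat g,\rho^2\|\hat g\|^2I/d)$.

Suppose that $\|Z\|\le d$. Since $H\theta=H(I-\Pi_p)\theta+Kx$ and $\|Kx\|\le\|H\theta\|$,
$$\|\hat h-H\theta\|\le s+\tau(\|H\theta\|+s)\le2s+\tau\|H\theta\|. \tag{12}$$
This has two consequences.

First, if $s\le\tau\|H\theta\|$, then $\|\hat h\|\ge\|H\theta\|/2$ and no call is made. So at every call, $u_p(\theta)$ is at distance more than $\tau$ from $\mathcal W$. In particular, a bad list causes fewer than $qk$ calls.

Second, if no call is made, then (12) and $s\le2\tau\|\hat h\|$ give $s\le3\tau\|H\theta\|$. With or without a call, the final $\hat h$ is thus within $7\tau\|H\theta\|$ of $H\theta$. At an unsuccessful point, $\|H\theta\|\le\|\nabla f(\theta)\|+1\le3\|\nabla f(\theta)\|$, and so
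$$\|\hat g-\nabla f(\theta)\|\le\varepsilon\|\nabla f(\theta)\|,\qquad\varepsilon=21\tau\le0.1. \tag{13}$$

**Step 2: changing the measure.** Fix $H$ and $Z$ with $\|Z\|\le d$. At an unsuccessful point, let $\pi$ and $\hat\pi$ be the densities of the true and simulated answers. Put $v=\|\hat g\|^2/\|\nabla f(\theta)\|^2$. Gaussian integration and (13) give
$$\int\frac{\pi^2}{\hat\pi}=\Big(1+\frac{(v-1)^2}{2v-1}\Big)^{d/2}\exp\frac{d\,\|\hat g-\nabla f(\theta)\|^2}{(2v-1)\rho^2\|\nabla f(\theta)\|^2}\le\exp\frac{6d\varepsilon^2}{\rho^2}.$$
We may assume that the list has at most $dq^p$ points. Stop both processes before answering the first successful point. By iterated conditioning, their likelihood ratio has second moment at most $\exp(6d^2q^p\varepsilon^2/\rho^2)\le2$ under the simulation. The Cauchy–Schwarz inequality yields
$$\Pr(\text{bad}\mid H)^2\le2\,{\Pr}_{\rm sim}(\text{bad}\mid H,Z).$$
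Averaging over $Z$ and then over $H$, and using Jensen's inequality, we obtain
$$\Pr(\text{bad})^2\le4\,{\Pr}_{\rm sim}(\text{bad},\ \|Z\|\le d). \tag{14}$$

**Step 3: applying Lemma 8.** Fix $k$ positions in the list; there are at most $(dq^p)^k$ choices. Consider the player who runs the simulation, giving up if it would make a $qk$-th call, and then calls $\Pi_p\theta$ for the points $\theta$ at the chosen positions. This player makes at most $2qk$ calls.

Suppose that $\|Z\|\le d$, that the list is bad, and that the chosen points $\theta_1,\dots,\theta_k$ witness its $(p+1,k)$-richness. Then the player does not give up. The vectors $a_i=u_p(\theta_i)$ lie in the span of its calls and satisfy $\|Ka_i\|\le1$. Since $\Pi_{p+1}a_i=(\mu_p/\mu_{p+1})u_{p+1}(\theta_i)$,
$$\operatorname{vol}(a_1,\dots,a_k)>\Big(\frac{\mu_p\tau_{p+1}}{\mu_{p+1}}\Big)^k=\tau_{p+1}^{-9k}\ge(d^{10}\tau^{-4})^k=(d^6\nu^{-4})^k.$$
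By Lemma 8, this has probability at most $de^{-kn/2}$. Summing over the positions and using (14) and (11),
$$\Pr(\text{bad})^2\le4d\,(dq^p)^ke^{-kn/2}\le e^{-kn/4}.\qquad∎$$

### B.4 Proof of Theorem 3

Consider an $S$-bit algorithm with $T$ queries, where $T+1<q^P/2$, and fix its seed. Regard its output as a final point $\theta_{T+1}$. Draw the noise vectors for all times in advance. A *window* is a list of consecutive points of the run, and a *prefix* is a window that starts at time $1$.

**No window is bad.** A starting time, an ending time and a memory state at the starting time together define a rule as in Proposition 9. Every actual window is generated by one of these rules. The probability that some window is $(p,k_*)$-bad for some $p$ is therefore at most
$$Pq^{2P}2^Se^{-k_*n/8}\le Pq^{2P}e^{-d}\le e^{-n/16}.$$
For prefixes the starting state is fixed. The probability that some prefix is $(p,k)$-bad for some $p$ and some $k\le k_*$ is thus at most $Pq^Pk_*e^{-n/8}\le e^{-n/16}$.

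Finally, $\|\Pi_{P+1}b\|^2$ has mean at least $1/2$ and variance $O(1/d)$. Hence, with probability at least $0.9$, there is no such bad window or prefix, and $\|\Pi_{P+1}b\|\ge0.6$. We show that the algorithm fails on this event. Suppose it does not, and truncate the run at its first successful point.

**Every $(p,k_*)$-rich window has length at least $k_*q^{p-1}$.** This is clear for $p=1$. Suppose it holds for $p$, and take a $(p+1,k_*)$-rich window shorter than $k_*q^p\le dq^p$. The window is not bad, so it is $(p,qk_*)$-rich.

Cut its witnessing subsequence into $q$ consecutive groups of size $k_*$. Removing predecessors can only increase the distance from their span. The groups therefore lie in $q$ disjoint $(p,k_*)$-rich windows. Their total length is at least $k_*q^p$, a contradiction.

**Every $(p,k)$-rich prefix with $k\le k_*$ has length at least $kq^{p-1}/2$.** This is again clear for $p=1$. A $(p+1,k)$-rich prefix shorter than $kq^p/2$ is not bad, so it is $(p,qk)$-rich. If $qk\le k_*$, this contradicts the induction hypothesis. Otherwise the prefix contains $\lfloor qk/k_*\rfloor\ge qk/(2k_*)$ disjoint $(p,k_*)$-rich windows. Their total length is at least $kq^p/2$, again a contradiction.

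**Conclusion.** The successful point $\theta$ satisfies $\|H\theta-b\|\le1/2$. Hence $\|H\theta\|\le3/2$ and
$$\mu_{P+1}\|\Pi_{P+1}\theta\|\ge\|\Pi_{P+1}b\|-\tfrac12\ge0.1 .$$
It follows that $\|u_{P+1}(\theta)\|\ge1/15>\tau_{P+1}$, so the truncated run is a $(P+1,1)$-rich prefix. Its length is at least $q^P/2>T+1$, which is impossible.

For every seed, the success probability over $H$ and the noise is therefore at most $0.1$. Averaging over the seed, there is a fixed $H$ on which the algorithm succeeds with probability at most $0.1$. ∎
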